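# Misclassification rates of Besov-Laplace posteriors under a margin condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hierarchical Besov-Laplace posteriors estimate a spatially inhomogeneous class probability at the optimal rate. We ask whether they also predict labels at the optimal rate, and show that under Tsybakov's margin condition they do not. We determine the exact order of their worst-case excess risk over $B^s_1$-balls. It exceeds the minimax risk by a power of the sample size, for a large class of hyper-priors on the regularity. An undersmoothed Besov-Laplace posterior instead attains the minimax risk with no logarithmic loss, and tuning it by validation makes it adaptive. The positive results rest on a pointwise concentration bound for the posterior in the logistic model.

## 1 Introduction

A classifier assigns a label $Y\in\{0,1\}$ to a covariate $X\in[0,1]^d$. The best one predicts $1$ where $p_0(x)=\Pr(Y=1|X=x)$ is at least $1/2$. A Bayesian replaces $p_0$ by the posterior predictive probability. The resulting rule is judged by its excess risk, the amount by which its error probability exceeds the optimal one.

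In this article, we study this rule for Besov-Laplace priors, the wavelet series with Laplace coefficients introduced by Lassas et al. (2009). Their contraction theory was initiated by Agapiou et al. (2021) and extended to hierarchical versions by Giordano (2023) and Agapiou and Savva (2024). In binary regression, Giordano (2025) obtained the optimal rate $n^{-s/(2s+d)}$ over $B^s_1$, $s>d$. Dolmeta and Giordano (2025) made this adaptive, in $L^1$-distance, through a hyper-prior on the regularity. These works concern the estimation of $p_0$, and leave the error probability of the classifier unexamined.

The distinction matters under the margin condition of Tsybakov (2004), by which $\{|p_0-1/2|\le t\}$ has measure $O(t^\gamma)$. Audibert and Tsybakov (2007) found the minimax excess risk for Hölder functions under this condition. Over Besov classes, the best published bound known to us is that of Binev et al. (2014) for tree classifiers, which needs no assumption on the design. On the Bayesian side, Lee et al. (2025) treat neural network posteriors without a margin condition, and Syring and Martin (2020) obtain fast rates after replacing the likelihood by the $0$-$1$ loss.

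Here, we ask whether the regularity learned by the hierarchical posterior is the right one for classification. The answer is negative. For $B^s_1$-balls with $0<\gamma\le1$ and $d<s<d+d/\gamma$, and a design density bounded above and below, the excess risks are $n^{-r}$ with the following exponents.

| Procedure | $r$ | $d=\gamma=1$, $s=3/2$ |
|---|---|---|
| Bound implied by the $L^1$-contraction rate | $\frac{s}{2s+d}$ | $3/8$ |
| Hierarchical posterior, exact (Theorem 2.2) | $\frac{2s(1+\gamma)}{(2s+d)(2+\gamma)}$ | $1/2$ |
| Binev et al. (2014), upper bound up to logarithms | $\frac{s(1+\gamma)}{(2+\gamma)s+d}$ | $6/11$ |
| Undersmoothed posterior, minimax (Theorem 2.3) | $\frac{s(1+\gamma)}{2s+d(1+\gamma)}$ | $3/5$ |

Related losses of optimality are known in Gaussian models. Globally tuned priors can be suboptimal for local losses (Arbel et al., 2013; Ročková and Rousseau, 2021), and lower bounds for Laplace priors in white noise were proved by Dolera et al. (2024) and Agapiou et al. (2026). Our lower bound concerns a mixture of non-conjugate posteriors, and must establish the sign of their error near the decision boundary.

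A further contribution is a pointwise bound for the logistic posterior (Theorem 2.5), whose bias term is a localized Besov norm of the truth. It requires no smoothness of the design density.

Section 2 describes the priors and states the results. Section 3 discusses their scope. All proofs are in Appendix A.

### 1.1 Main notation

Let $(\psi_l)_{l\ge1}$ be an orthonormal basis of $L^2([0,1]^d)$ of $S$-regular boundary corrected Daubechies wavelets, cf. Giné and Nickl (2016, Section 4.3). We assume $S>2s$, where $s$ is the true smoothness. The index $l$ is at level $j$ if $2^{jd}<l\le2^{(j+1)d}$. For $j$ above a fixed initial level, the first $2^{jd}$ functions span the space $V_j$, which also has an orthonormal basis of scaling functions.

Wavelets and scaling functions at level $j$ have supports of diameter $\lesssim2^{-j}$, sup-norms $\lesssim2^{jd/2}$ and gradients $\lesssim2^{j(d/2+1)}$. Any ball of radius $2^{-j}$ meets a bounded number of their supports. We fix a point $x_l$ in the support of $\psi_l$.

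For $w=\sum_l\theta_l\psi_l$, set $\|w\|_{B^s_q}^q=\sum_l l^{q(s/d+1/2)-1}|\theta_l|^q$, with the usual change for $q=\infty$. We write $|A|$ for Lebesgue measure, and
$$N_\alpha=n^{d/(2\alpha+d)},\qquad \varepsilon_\alpha=\sqrt{N_\alpha/n}=n^{-\alpha/(2\alpha+d)}.$$
The symbols $\lesssim,\gtrsim,\simeq$ and the letters $c,C$ refer to positive constants independent of $n$, and asymptotic statements hold for $n$ large enough.

## 2 Besov-Laplace posteriors as classifiers

The data $D^{(n)}=\{(X_i,Y_i)\}_{i=1}^n$ are i.i.d. The covariate has a fixed density $\mu_X$ on $[0,1]^d$, bounded and bounded away from zero, and $Y_i|X_i\sim\text{Bernoulli}(p_0(X_i))$. We write $p_w=H\circ w$, with $H(t)=e^t/(1+e^t)$, and $p_0=p_{w_0}$. Expectation under $p_0$ is denoted by $E_0$. With $f_0=1\{p_0\ge1/2\}$, the excess risk of a classifier $f$ is
$$\mathcal E(f)=\int_{\{f\ne f_0\}}|2p_0-1|\,\mu_X.$$

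Let $\mathcal F$ be the set of all $p_0$ such that
$$\|w_0\|_{B^s_q}\le R,\qquad |\{x:|p_0(x)-1/2|\le t\}|\le Rt^\gamma\quad\text{for all }t>0,\tag{2.1}$$
where $R$ is a sufficiently large constant. Put $\mathcal R_n(\hat f)=\sup_{p_0\in\mathcal F}E_0\mathcal E(\hat f)$. The rates are expressed through
$$\beta=\frac{s}{1+\gamma/q},\qquad \bar s=(1+\gamma)\beta,$$
so that $\bar s\ge s$, with equality if $q=1$. We assume throughout that
$$s>d,\qquad 1\le q\le\infty,\qquad 0<\gamma\le1,\qquad \gamma\beta<d.\tag{2.2}$$
In particular, $w_0$ is uniformly bounded over $\mathcal F$. The restriction $\gamma\le1$ is automatic for a Lipschitz $p_0$ that crosses $1/2$ in the interior of the cube. The last inequality is the strict form of the usual condition for Hölder classes, with $\beta$ in place of the smoothness. See Proposition 3.4 and Theorem 3.5 of Audibert and Tsybakov (2007).

### 2.1 The prior model

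For $\alpha>d$ and $N\ge1$, let $\Pi_{\alpha,N}$ be the law of $w=\sum_l\theta_l\psi_l$, where the $\theta_l$ are independent with densities $\frac12\lambda_le^{-\lambda_l|t|}$ and
$$\lambda_l=\tfrac12\sqrt n\,(l/N)^{\alpha/d-1/2}.\tag{2.3}$$
The parameter $N$ fixes the overall scale, and acts as an effective dimension. For $N=N_\alpha$ we get $\lambda_l=\frac12N_\alpha l^{\alpha/d-1/2}$, the rescaled prior of Dolmeta and Giordano (2025).

The hierarchical prior $\Pi_n$ draws $\alpha$ from a distribution $\Sigma_n$ on $(d,\infty)$, and then $w$ from $\Pi_{\alpha,N_\alpha}$.

**Condition 2.1.** There is $\underline\alpha\in(d,s)$ such that $\Sigma_n(\alpha<\underline\alpha)\le e^{-N_{\underline\alpha}}$ and, for every fixed $t>\underline\alpha$,
$$-\log\Sigma_n([t-1/\log n,t])=O(N_t).$$

Dolmeta and Giordano take the density $e^{-N_\alpha}/\zeta_n$ on $(d,\log n]$, with $\zeta_n\simeq\log n$, which satisfies the condition. So does any fixed distribution on $[\underline\alpha,\infty)$ with a positive continuous density.

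For any prior, let $\bar p_n(x)$ be the posterior mean of $p_w(x)$. The *posterior classifier* is $1\{\bar p_n\ge1/2\}$, the Bayes rule for the $0$-$1$ loss.

### 2.2 Excess risk of the hierarchical posterior

**Theorem 2.2.** *Assume (2.2) and Condition 2.1, and let $\hat f_n$ be the posterior classifier for $\Pi_n$. Then*
$$\mathcal R_n(\hat f_n)\gtrsim n^{-\frac{2\bar s}{2\bar s+d}\cdot\frac{1+\gamma}{2+\gamma}}.$$
*If $q=1$, the reverse inequality also holds, and $\sup_{\mathcal F}E_0\|\bar p_n-p_0\|_2^2\lesssim n^{-2s/(2s+d)}$.*

For $q=1$, the posterior thus estimates optimally, but classifies no better than its $L^2$-error guarantees. In the least favourable case, $p_0$ oscillates across $1/2$ on a small region. The oscillations carry too little energy for the marginal likelihood to favour a rougher prior, so the posterior erases them. The theorem includes $q=\infty$, so this also occurs for spatially homogeneous smoothness classes.

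### 2.3 Minimax classification by undersmoothing

To tune the prior without knowledge of $\mathcal F$, split the sample into halves. On the first half, compute the posterior classifiers for $\Pi_{\alpha,N}$ with $\alpha\in\{d+1/k:1\le k\le\log n\}$ and $N\in\{1,2,4,\dots\}\cap[1,n]$. Let $\tilde f_n$ be one that makes the fewest errors on the second half.

**Theorem 2.3.** *Assume (2.2), and let $r_n=n^{-\beta(1+\gamma)/(2\beta+d)}$.*

1. *For any fixed $\alpha\in(d,s)$ and $N\simeq N_\beta$, the posterior classifier $\hat f_n$ for $\Pi_{\alpha,N}$ satisfies $\mathcal R_n(\hat f_n)\lesssim r_n$.*
2. *The rule $\tilde f_n$, which does not depend on $(s,q,\gamma,R)$, satisfies $\mathcal R_n(\tilde f_n)\lesssim r_n$.*
3. *Every classifier $\hat f$ based on $D^{(n)}$ satisfies $\mathcal R_n(\hat f)\gtrsim r_n$.*

The exponent in Theorem 2.2 can be written as
$$\frac{\beta(1+\gamma)}{2\beta+d+\frac{\gamma}{1+\gamma}(\bar s-d/2)}.$$
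Since $\bar s>d$, the hierarchical classifier loses a power of $n$ throughout (2.2). If $q=1$ and $s>d(1+\gamma)$, part 1 applies to $\Pi_{\beta,N_\beta}$. In that case the rescaled prior classifies optimally at regularity $s/(1+\gamma)$, whereas it estimates optimally at regularity $s$.

**Remark 2.4 (The minimax benchmark).** For $q=\infty$, $r_n$ is the rate of Audibert and Tsybakov (2007). For $q<\infty$, it is polynomially faster than the rate obtained by embedding $B^s_q$ into a Hölder space. Up to logarithms, the upper bound is suggested by combining their $L^r$-comparison inequality with the thresholding rates of Donoho et al. (1996) at $r=q(2s+d)/d$. Theorem 2.3 shows that this exponent is optimal, and that a posterior attains it with no logarithmic factor, also adaptively.

### 2.4 A pointwise posterior bound

For $w_0=\sum_l\theta_{0,l}\psi_l$ and $\delta>0$, define
$$b(x)=\sum_{l>N}e^{-\delta N^{1/d}|x-x_l|}\,(l/N)^{\alpha/d-1}\,l^{1/2}|\theta_{0,l}|.\tag{2.4}$$
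This is a rescaled $B^\alpha_1$-norm of the fine-scale part of $w_0$, localized near $x$.

**Theorem 2.5.** *Fix $\alpha>d$, $R>0$ and $\vartheta\in(0,1)$. There are $\delta,c_0,C>0$ and constants $C_k$ with the following property. If $N\le n^\vartheta$, $\|w_0\|_\infty\le R$ and $\|b\|_\infty\le c_0$, then for all $x\in[0,1]^d$, $y\ge1$ and $k\in\mathbb N$,*
$$E_0\Pi_{\alpha,N}\Big(|w(x)-w_0(x)|>Cb(x)+y\sqrt{N/n}\,\Big|\,D^{(n)}\Big)\le C_k(y^{-k}+n^{-k}).$$

The stochastic error is controlled at every point, while the bias only has to be small on average. This separation, which global contraction rates do not provide, is what allows us to exploit the margin condition.

## 3 Discussion

We have shown that learning the regularity of a Besov-Laplace prior through its marginal likelihood gives optimal estimation and polynomially suboptimal classification. The same family of priors contains minimax classifiers, and validation finds them.

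The lower bounds are worst-case statements, with least favourable functions that depend on $n$. Theorem 2.2 gives the exact rate for $q=1$, and only a lower bound for $q>1$. We have not treated the ranges $s\le d$ or $\gamma\beta\ge d$. It remains open whether a fully Bayesian scheme, for instance with a spatially varying scale, can be exactly optimal for both tasks.

# Supplementary Material

## A Proofs

Given $(\alpha,N)$, write $\varepsilon=\sqrt{N/n}$, and set
$$\tau_l=n^{-1/2}\quad(l\le N),\qquad \tau_l=8\lambda_l^{-1}\log(el/N)\quad(l>N).$$
Since $l^{1/2}/\lambda_l=2\varepsilon(l/N)^{1-\alpha/d}$, summing level by level gives, for $L\ge N$,
$$\Big\|\sum_l\tau_l|\psi_l|\Big\|_\infty\lesssim\varepsilon,\qquad \Big\|\sum_{l>L}\tau_l|\psi_l|\Big\|_\infty\lesssim\varepsilon(L/N)^{1-\alpha/d}\log(eL/N).\tag{A.1}$$
These bounds are uniform for $\alpha$ in compact subsets of $(d,\infty)$. We also use that changing $\alpha$ by $O(1/\log n)$ changes $N_\alpha$ by a bounded factor.

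### A.1 Proof of Theorem 2.2

Let $\ell_w(x,y)=p_w(x)^y(1-p_w(x))^{1-y}$ and $L_n(w)=\prod_i\ell_w(X_i,Y_i)$. For a bounded function $v$ and a set $A$ of pairs $(\alpha,w)$, put
$$Z_v(A)=\int_A\frac{L_n(w)}{L_n(v)}\,d\Pi_n,$$
and let $Z_v$ be the integral over the whole space. For $0<z\le1$,
$$E_0\big[1\{Z_v\ge z\}\,\Pi_n(A|D^{(n)})\big]\le z^{-1}\min\{E_0Z_v(A),\,E_0Z_v(A)^{1/2}\}.\tag{A.2}$$
For $\nu\in\{1/2,1\}$, we have $E_0(\ell_w/\ell_v)^\nu=E_v(\ell_w/\ell_v)^\nu+\Delta_\nu(w)$, where $E_v$ refers to data from $p_v$ and
$$\Delta_\nu(w)=\int(p_0-p_v)\Big\{\Big(\frac{p_w}{p_v}\Big)^\nu-\Big(\frac{1-p_w}{1-p_v}\Big)^\nu\Big\}\mu_X.\tag{A.3}$$
The proof relies on Lemmas A.1-A.3 below.

**Upper bound.** Let $\|w_0\|_{B^t_1}\lesssim1$ for a fixed $t>\underline\alpha$, and take $v=w_0$, so that $\Delta_\nu=0$. We first exclude small values of $\alpha$, following the approach of Rousseau and Szabó (2017).

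For $\alpha_1\in[\underline\alpha,t]$, cover $[\underline\alpha,\alpha_1)$ by $O(\log n)$ intervals $[\alpha',\alpha'+1/\log n]$ with $\underline\alpha\le\alpha'\le\alpha_1$. On each interval, split according to whether $\|p_w-p_0\|_2>K\varepsilon_{\alpha'}$. For $K$ large, Lemma A.3(b) bounds $E_0Z_{w_0}(\cdot)^{1/2}$ on the outer part by $e^{-N_{\alpha'}}$. Lemma A.3(a) and (d) bound $E_0Z_{w_0}(\cdot)$ on the inner part by $e^{-c_KN_{\alpha'}}$. Using Condition 2.1 for $\alpha<\underline\alpha$, we obtain $c_1>0$ such that
$$E_0\big[1\{Z_{w_0}\ge z\}\,\Pi_n(\alpha<\alpha_1|D^{(n)})\big]\le z^{-1}e^{-c_1N_{\alpha_1}}.\tag{A.4}$$

By Lemma A.2, $Z_{w_0}\ge e^{-C_1N_t}$ with probability at least $1-e^{-N_t}$. Choose $\alpha_1$ with $N_{\alpha_1}=K_1N_t$, where $K_1\ge1$ and $c_1K_1\ge C_1+1$. Apply (A.4) on $\{\alpha<\alpha_1\}$ and Lemma A.3(b) on $\{\alpha\ge\alpha_1\}$. For $M_1$ large, this gives
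$$E_0\Pi_n(\|p_w-p_0\|_2>M_1\varepsilon_t|D^{(n)})\le3e^{-N_t}.\tag{A.5}$$

If $q=1$, take $t=s$. Jensen's inequality yields $E_0\|\bar p_n-p_0\|_2^2\lesssim\varepsilon_s^2$. At a misclassified point, $|p_0-1/2|\le|\bar p_n-p_0|$. Hence, for any $u>0$,
$$\mathcal E(\hat f_n)\lesssim u^{1+\gamma}+u^{-1}\|\bar p_n-p_0\|_2^2.$$
The choice $u=\varepsilon_s^{2/(2+\gamma)}$ proves the upper bound.

**Lower bound.** Take the objects of Lemma A.1, and let $g=g_I$, $w_0=v-g$ and $\mathcal N=n\|g\|_2^2\simeq na^{2+\gamma}$. Choose $h$ so that $\mathcal N\simeq\eta N_{\bar s}$.

Small constants $\delta_0,\delta_1,\delta_2,\eta$ will be fixed in this order. The constants $c,C$ do not depend on them, and $o(\cdot)$ terms refer to their fixed values. For fixed $\eta$, the relation $a^{2+\gamma}\simeq N_{\bar s}^{-2\bar s/d}$ gives
$$h^{-d}\simeq N_{\bar s}^{(2+2\gamma)/(2+\gamma)}\gg N_{\bar s},\qquad m\simeq a^\gamma h^{-d}\lesssim N_{\bar s}^{2/(2+\gamma)}=o(\mathcal N),\tag{A.6}$$
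where the bound on $m$ uses $\bar s>d$.

Call a set *negligible* if its posterior mass is $o_P(1/n)$. We show that $\{\|p_w-p_v\|_2>\delta_0\|g\|_2\}$ is negligible: the posterior concentrates near $p_v$, although the data come from $p_0$. As in Kleijn and van der Vaart (2006), we take likelihood ratios with respect to this incorrect limit.

*Step 1: the denominators.* The function $v$ is bounded in $B^t_1$ for some $t>\bar s$, and $N_t=o(\mathcal N)$. Lemma A.2 therefore bounds $Z_v$ from below. The variable $\log(L_n(v)/L_n(w_0))$ has mean at least $-C\mathcal N$ and variance at most $C\mathcal N$. Thus, with probability tending to one,
$$Z_v\ge e^{-o(\mathcal N)},\qquad Z_{w_0}\ge e^{-C\mathcal N}.\tag{A.7}$$

*Step 2: the posterior ignores $g$.* We claim that, for suitable constants $M,M'$ and $\eta$ small in terms of $\delta_2$, the complement of
$$\mathcal G=\big\{\alpha\ge\bar s,\ \|w\|_\infty\le M,\ \|w-v\|_2\le M'\varepsilon_{\bar s},\ |\langle g,w\rangle_2|\le\delta_2\|g\|_2^2\big\}$$
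is negligible.

The first constraint follows from (A.4) and (A.7), since $w_0$ is bounded in $B^{\bar s}_1$. The second follows from (A.5) with $t=\bar s$, together with (A.7) and Lemma A.3(a) and (c), applied with reference function $w_0$. The third then follows from (A.5), as $H^{-1}$ is Lipschitz on compact subsets of $(0,1)$.

For the last constraint, let $\alpha\ge\bar s$ and $l\in I$. By (A.6), $l>N_{\bar s}$, so $\lambda_l\ge\lambda$ for some $\lambda\simeq N_{\bar s}h^{d/2-\bar s}$. Since $a^{1+\gamma}=h^{\bar s}$, we have $\lambda mc_h\simeq N_{\bar s}$. Also $\|g\|_2^2=mc_h^2$ and $Ee^{\lambda|\theta_l|/2}\le2$. Hence
$$\Pi_{\alpha,N_\alpha}\big(|\langle g,w\rangle_2|>\delta_2\|g\|_2^2\big)\le\Pi_{\alpha,N_\alpha}\Big(\sum_{l\in I}|\theta_l|>\delta_2mc_h\Big)\le2^me^{-c\delta_2N_{\bar s}}.$$
For $\eta$ small, (A.2), (A.6) and (A.7) prove the claim.

*Step 3: the misspecification terms.* From now on the reference function is $v$. Suppose that $\|w\|_\infty\le M+1$ and $\|w-v\|_2\lesssim\varepsilon_{\bar s}$. The term in braces in (A.3) is $\nu(w-v)+O((w-v)^2)$. Moreover $p_0-p_v=-H'(a)g+O(g^2)$, $\|g\|_\infty\lesssim a$ and $\langle g,v\rangle_2=0$. Therefore
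$$|\Delta_\nu(w)|\lesssim|\langle g,w\rangle_2|+\|g(\mu_X-\mu_X(x_0))\|_2\|w-v\|_2+a\big(\|w-v\|_2^2+\|g\|_2^2\big).$$
The last two terms are $o(\|g\|_2^2)$, because $x_0$ is a Lebesgue point and $a\to0$. Consequently, for $\alpha'\ge\bar s$,
$$n\sup_{\mathcal G}\Delta_1\le C\delta_2\mathcal N,\qquad n\sup_{\mathcal G^+}\Delta_{1/2}\le C\delta_2\mathcal N+C\sqrt{N_{\alpha'}\mathcal N},\tag{A.8}$$
where $\mathcal G^+$ is the sup-norm enlargement of $\mathcal G$ by $C\varepsilon_{\alpha'}$.

*Step 4: concentration near $v$.* Define $\alpha_1>\bar s$ by $N_{\alpha_1}=\delta_1\mathcal N$, and take $\delta_2\le\delta_1$. For
$$A=\mathcal G\cap\{\alpha\ge\alpha_1,\ \|p_w-p_v\|_2>\delta_0\|g\|_2\},$$
Lemma A.3(b) and (A.8) give
$$\log E_0Z_v(A)^{1/2}\le(C\sqrt{\delta_1}-c\delta_0^2)\mathcal N.$$
By (A.2) and (A.7), $A$ is negligible if $\delta_1$ is small in terms of $\delta_0$.

It remains to treat $\mathcal G\cap\{\alpha<\alpha_1\}$. Cover $[\bar s,\alpha_1]$ by intervals $[\alpha',\alpha'+1/\log n]$ with $\alpha'\in[\bar s,\alpha_1]$, so that $N_{\alpha'}\ge\delta_1\mathcal N$. Split each at $\|p_w-p_v\|_2=K\varepsilon_{\alpha'}$.

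On the outer part, Lemma A.3(b) and (A.8) give the exponent $(C\delta_1^{-1/2}-cK^2)N_{\alpha'}$. This is at most $-\delta_1\mathcal N$ for a large $K=K(\delta_1)$. On the inner part, Lemma A.3(a) and (d) give the exponent $(C\delta_2-c_K\delta_1)\mathcal N$, which is negative for $\delta_2$ small. Hence $\mathcal G\cap\{\alpha<\alpha_1\}$ is negligible too.

*Step 5: conclusion.* By Jensen's inequality, $\|\bar p_n-p_v\|_2\le2\delta_0\|g\|_2$ with probability tending to one. On $S_*=\bigcup_{l\in I}S_l$ we have $p_v\ge1/2+a/5$ and $p_0\le1/2-a/5$. Since $\|g\|_2^2\lesssim a^2|S_*|$, Chebyshev's inequality gives
$$|S_*\cap\{\bar p_n<1/2\}|\le C\delta_0^2|S_*|\le|S_*|/2$$
for $\delta_0$ small. At least half of $S_*$ is then misclassified, and
$$\mathcal E(\hat f_n)\gtrsim a|S_*|\simeq a^{1+\gamma}.$$
For fixed $\eta$, $a^{1+\gamma}\simeq\varepsilon_{\bar s}^{2(1+\gamma)/(2+\gamma)}$, which is the stated rate. ∎

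### A.2 Proof of Theorem 2.3

**Part 1.** Let $\omega_l(x)$ be the exponential weight in (2.4). At a level $j$ with $\xi=2^{jd}/N\gtrsim1$, we have $\int\omega_l\lesssim1/N$ and $\sum_l\omega_l(x)\lesssim\xi$. Hölder's inequality gives
$$\Big\|\sum_l\omega_lc_l\Big\|_q\lesssim N^{-1/q}\xi^{1-1/q}\|(c_l)\|_{\ell^q},$$
and the same bound without $N^{-1/q}$ holds for the sup-norm. For the coefficients in (2.4), $\|(c_l)\|_{\ell^q}\lesssim\xi^{\alpha/d-1}2^{-j(s-d/q)}$. Level $j$ therefore contributes $O(N^{-s/d}\xi^{(\alpha-s)/d})$ to $\|b\|_q$. As $\alpha<s$ and $\varepsilon\simeq N^{-\beta/d}$, summing over levels gives
$$\|b\|_q\lesssim N^{-s/d}\simeq\varepsilon^{1+\gamma/q},\qquad\|b\|_\infty\lesssim N^{1/q-s/d}\to0.$$

Thus Theorem 2.5 applies. Since $H$ is bounded and $1$-Lipschitz, Jensen's inequality yields
$$\sup_xE_0\big(|\bar p_n(x)-p_0(x)|-Cb(x)\big)_+^3\lesssim\varepsilon^3.$$
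Put $u=|p_0-1/2|$, and split the excess risk over three regions.

- The region $\{u\le\varepsilon\}$ contributes $O(\varepsilon^{1+\gamma})$ by (2.1).
- For $q<\infty$, the region $\{\varepsilon<u\le2Cb\}$ contributes at most a multiple of $\varepsilon^{1-q}\|b\|_q^q\lesssim\varepsilon^{1+\gamma}$. For $q=\infty$, it lies in $\{u\lesssim\varepsilon\}$ and (2.1) applies again.
- Elsewhere, $x$ is misclassified with probability $\lesssim(\varepsilon/u(x))^3$. By (2.1), the shells $\{2^i\varepsilon<u\le2^{i+1}\varepsilon\}$ contribute in total $\lesssim\varepsilon^{1+\gamma}\sum_{i\ge0}2^{i(\gamma-2)}$.

Since $\varepsilon^{1+\gamma}\simeq r_n$, part 1 follows.

**Part 2.** We use the standard hold-out argument, cf. Boucheron et al. (2005). Condition on the first half of the sample. For any candidate $f$, the variable $1\{f(X)\ne Y\}-1\{f_0(X)\ne Y\}$ has mean $\mathcal E(f)$. By (2.1), its second moment is $\lesssim\mathcal E(f)^{\gamma/(1+\gamma)}$.

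There are $O(\log^2n)$ candidates. By Bernstein's and Young's inequalities, with probability $1-O(1/n)$ all the validation averages lie within $\mathcal E(f)/2+C(\log n/n)^{(1+\gamma)/(2+\gamma)}$ of their means. Hence
$$E_0\mathcal E(\tilde f_n)\le3\min_fE_0\mathcal E(f)+C(\log n/n)^{(1+\gamma)/(2+\gamma)}.$$
The last term is $o(r_n)$ because $\gamma\beta<d$. Fix $k$ with $d+1/k<s$. For large $n$, the candidates include $\alpha=d+1/k$ with some $N\simeq N_\beta$, and part 1 bounds the minimum.

**Part 3.** In Lemma A.1, choose $h$ so that $na^2h^d$ is bounded above and below by small constants. Then $a\simeq\varepsilon_\beta$. If $I',I''\subseteq I$ differ only in $l$, the laws of the data under $v-g_{I'}$ and $v-g_{I''}$ have Kullback-Leibler divergence at most $Cnc_h^2\le1/2$. Their total variation distance is thus at most $1/2$.

On $S_l$ the two optimal classifiers disagree, and $|2p_0-1|\gtrsim a$ under both laws. For any $\hat f$, the two expected contributions of $S_l$ to the excess risk therefore sum to at least $cah^d$. Averaging over $I'$ and summing over $l$, as in Assouad's lemma, gives $\mathcal R_n(\hat f)\gtrsim mah^d\simeq a^{1+\gamma}\simeq r_n$. ∎

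### A.3 Proof of Theorem 2.5

The argument integrates by parts against exponential weights, in the spirit of Agmon (1982). It is first applied to a strongly log-concave surrogate of the posterior, a device used for other purposes by Nickl and Wang (2024).

We use the $\lambda_l$ only up to bounded factors, so we may round $N$ up to $2^{Jd}$. Let $L$ be a power of $2^d$ with $L\simeq\sqrt{nN}$. Then $L/N\simeq n/L\simeq1/\varepsilon\gtrsim n^{(1-\vartheta)/2}$. Call a probability *tiny* if it is $O(n^{-k})$ for every $k$.

*Step 1: reduction to finite dimension.* Write $\|f\|_n^2=n^{-1}\sum_if(X_i)^2$. Except with probability $CLe^{-cn/L}$, the following hold:

- $\|f\|_n\simeq\|f\|_2$ for all $f$ in the span of $\psi_1,\dots,\psi_L$;
- every dyadic cube of volume $1/L$ contains at most $Cn/L$ covariates.

The first property follows from the matrix Chernoff inequality (Tropp, 2012, Theorem 1.1), applied to the rank-one matrices $(\psi_l(X_i)\psi_{l'}(X_i))_{l,l'\le L}$. These have norm $O(L)$, and their mean has spectrum in $[c,C]$. The second follows from the scalar Chernoff inequality. We condition on such a design.

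For $l>L$, the derivative of the log-likelihood in $\theta_l$ is bounded in absolute value by
$$\sum_i|\psi_l(X_i)|\lesssim l^{1/2}n/L\lesssim\lambda_l(L/N)^{1-\alpha/d},$$
which is eventually at most $\lambda_l/2$. Given the other coefficients, the posterior density of $\theta_l$ then decays at rate at least $\lambda_l/2$ on each half-line. Hence $|\theta_l|>y$ has posterior probability at most $e^{-\lambda_ly/2}$.

Take $y=\tau_l\log^2n$, and use a union bound and (A.1). Outside a set of tiny posterior mass, $\|\sum_{l>L}\theta_l\psi_l\|_\infty\le\varepsilon$. We fix such coefficients $(\theta_l)_{l>L}$, and denote by $\Pi'$ the conditional posterior of the others.

Let $(\varphi_l)_{l\le L}$ consist of the scaling functions of $V_J$ for $l\le N$, and of $\psi_l$ for $l>N$. Let $z_l$ and $z_l^0$ be the coordinates of $w$ and $w_0$ in this system. For $l\le N$, we now take $x_l$ in the support of $\varphi_l$.

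Let $\tilde H$ equal $H$ on $[-R-2,R+2]$, continued linearly as a $C^1$ function. Then $c\le\tilde H'\le1/4$. Let $\tilde\Pi$ have density proportional to $e^{-U(z)}$, where
$$U(z)=\sum_{i}\Big\{\int_0^{w(X_i)}\tilde H(t)\,dt-Y_iw(X_i)\Big\}+\sum_{l\le L}\lambda_l|\theta_l|.$$
The densities of $\tilde\Pi$ and $\Pi'$ are proportional on $\{\|w-w_0\|_\infty\le2\}$.

*Step 2: a localized vector field.* Fix $x$. Put $\omega(x')=e^{-\delta N^{1/d}|x'-x|}$, $\omega_l=\omega(x_l)$ and $\pi_l=\min\{1,(N/l)^2\}$. Summing over levels gives $\sum_l\omega_l^2\pi_l\lesssim1$, and the design bound gives $\|\omega\|_n\lesssim N^{-1/2}$.

For $l>N$, let $g_l$ be the odd function with $g_l'(t)=\min\{1,\pi_le^{\lambda_l|t|/2}\}$. Direct integration shows that
$$0\le g_l'\le1,\qquad g_l'\le\pi_l+\tfrac12\lambda_l|g_l|,\qquad|g_l(t)-t|\le\tau_l.\tag{A.9}$$
Define $G_l=z_l-z_l^0$ for $l\le N$, and $G_l=g_l(z_l)-z_l^0$ for $N<l\le L$. Put $F_l=\omega_lG_l$ and $\Gamma_l=\omega_l^2G_l$. We identify the vectors $G,F,\Gamma$ with their expansions in $(\varphi_l)$. By (A.1) and (A.9),
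$$w-w_0=G+\varrho-r,\qquad\|\varrho\|_\infty\lesssim\varepsilon,\qquad r=\sum_{l>L}\theta_{0,l}\psi_l.\tag{A.10}$$

On the support of $\varphi_l$ at level $j\ge J$, both $\omega/\omega_l$ and $\omega_l/\omega$ are within $C\delta2^{J-j}$ of $1$. Using the bounded overlap at each level and $\|\varphi_l\|_n\lesssim1$, and summing over levels, we get
$$\|\omega G-F\|_n+\|\Gamma/\omega-F\|_n\le C\delta\|F\|_2,\tag{A.11}$$
with $C$ independent of $\delta\le1$.

Let $\xi_l=\sum_i(Y_i-p_0(X_i))\varphi_l(X_i)$. Put $\zeta_l=|\xi_l|$ for $l\le N$, and $\zeta_l=(|\xi_l|-\lambda_l/4)_+$ for $l>N$. Define
$$T=\sqrt n\|F\|_2,\qquad B=\sum_{N<l\le L}\lambda_l|\Gamma_l|,\qquad\Phi=T^2+B,\qquad\Xi_x^2=\frac1n\sum_{l\le L}\omega_l^2\zeta_l^2.$$
By Hoeffding's inequality, the $\xi_l/\sqrt n$ are uniformly sub-Gaussian. As $\lambda_l\gtrsim\sqrt{nl/N}$ for $l>N$, the $L^k$-norm of $\zeta_l^2/n$ is at most $C_k\pi_l$. Minkowski's inequality then gives
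$$E_0\Xi_x^{2k}\le C_k\qquad\text{for all }k\text{ and }x.\tag{A.12}$$

*Step 3: the drift inequality.* We claim that, for almost every $z$,
$$\langle\nabla U,\Gamma\rangle-\operatorname{div}\Gamma\ge c\Phi-C\Lambda,\qquad\Lambda=1+\Xi_x^2+b(x)/\varepsilon.\tag{A.13}$$
The left side is the sum of four terms.

The first is $\sum_i(\tilde H(w)-\tilde H(w_0))(X_i)\Gamma(X_i)$. By the mean value theorem and (A.10), it equals
$$\sum_i\chi_i\,[\omega(G+\varrho-r)](X_i)\,[\Gamma/\omega](X_i),\qquad\chi_i\in[c,1/4].$$
Fix $\delta$ small. By (A.11) and the norm equivalence, the part containing $G$ is at least $cT^2$, and $\sqrt n\|\Gamma/\omega\|_n\lesssim T$. Next, $\sqrt n\|\omega\varrho\|_n\lesssim1$. For $l>L$ we have $\|\psi_l\|_n\lesssim(l/L)^{1/2}$, so
$$\sqrt n\|\omega r\|_n\lesssim\sqrt{n/L}\,b(x)\lesssim\sqrt{b(x)/\varepsilon},$$
using $b\le c_0\le1$. The first term is thus at least $cT^2-C(1+\sqrt{b(x)/\varepsilon})T$.

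The second term is $-\sum_l\xi_l\Gamma_l$, which is at least $-\Xi_xT-B/4$.

The third is $\langle f,\Gamma\rangle_2-\sum_{l\le N}\omega_l^2$, where $f=\sum_{l\le N}\lambda_l\operatorname{sgn}(\theta_l)\psi_l\in V_J$. Since $\|f\|_\infty\lesssim\sqrt{nN}$, its scaling coefficients are $O(\sqrt n)$. By the Cauchy-Schwarz inequality, this term is at least $-CT-C$.

The fourth is $\sum_{N<l\le L}\omega_l^2\{\lambda_l\operatorname{sgn}(z_l)G_l-g_l'(z_l)\}$. By (A.9), it is at least
$$\sum_{N<l\le L}\omega_l^2\big\{\tfrac12\lambda_l|G_l|-\tfrac32\lambda_l|z_l^0|-\pi_l\big\}\ge B/2-Cb(x)/\varepsilon-C.$$
Adding the four bounds and applying Young's inequality proves (A.13).

*Step 4: concentration of the surrogate.* Since $0\le\partial G_l/\partial z_l\le1$ and $\omega_l\le1$, we have $\langle\nabla\Phi,\Gamma\rangle\le2\Phi$. The field $\Phi^k\Gamma$ is locally Lipschitz with polynomial growth, and $e^{-U}$ decays exponentially. Integration by parts under $\tilde\Pi$ gives, for $k\ge0$,
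$$\tilde E\big[\Phi^k(\langle\nabla U,\Gamma\rangle-\operatorname{div}\Gamma)\big]=\tilde E\langle\nabla\Phi^k,\Gamma\rangle\le2k\tilde E\Phi^k.$$
With (A.13), this yields $\tilde E\Phi^{k+1}\le C(\Lambda+k)\tilde E\Phi^k$, and hence $\tilde E\Phi^k\le(C(\Lambda+k))^k$. Markov's inequality gives $\tilde\Pi(\Phi>C(\Lambda+y))\le e^{-y}$ for $y\ge1$.

Let $|x'-x|\le\sqrt dN^{-1/d}$. Then $\omega_l\gtrsim1$ whenever $\varphi_l(x')\neq0$, and likewise for $\psi_l$ with $l>L$. Since $l^{1/2}\lesssim\varepsilon\lambda_l$ for $l>N$, we obtain $|G(x')|\lesssim\varepsilon(T+B)$ and $|r(x')|\lesssim b(x)$. By (A.10), with $\tilde\Pi$-probability at least $1-e^{-y}$,
$$\sup_{|x'-x|\le\sqrt dN^{-1/d}}|w(x')-w_0(x')|\le C\{b(x)+\varepsilon(\Xi_x^2+y)\}.\tag{A.14}$$

*Step 5: return to the posterior.* Apply (A.14) with $y=\varepsilon^{-1/2}$ at the centres of the $N$ dyadic cubes of volume $1/N$. By (A.12), $\Xi_x^2\le\varepsilon^{-1/2}$ at all these centres, except with tiny probability. Choose $c_0$ so that $Cc_0\le1/2$. Then
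$$\tilde\Pi(\|w-w_0\|_\infty>1)\le\iota_n:=Ne^{-\varepsilon^{-1/2}},$$
and $\iota_n$ is tiny.

Let $\phi(t)=\log\Pi'(\|w-w_0\|_\infty\le t)$. Marginals of log-concave functions are log-concave (Prékopa's theorem), so $\phi$ is concave. Proportionality of the two densities gives $\phi(2)-\phi(1)\le2\iota_n$. Hence $\phi(t)\le\phi(1)+2t\iota_n$ for $t\ge2$.

A crude bound now suffices. All $\lambda_l$ exceed a fixed power of $1/n$. Thus, for some $C_1$, the conditional prior gives mass at most $Le^{-y}$ to $\{\|w-w_0\|_\infty>n^{C_1}y\}$, for $y\ge1$. The likelihood lies between $e^{-n(1+\|w\|_\infty)}$ and $1$. Bayes' formula, with $y=n$ in the denominator and $y=n^{C_1+4}$ in the numerator, gives
$$\Pi'(\|w-w_0\|_\infty>n^{2C_1+4})\le e^{-n}.$$
It follows that $-\phi(1)$ is tiny.

Both $\Pi'$ and $\tilde\Pi$ therefore put all but tiny mass on a set where their densities are proportional, so their total variation distance is tiny. All bounds are uniform in the fixed coefficients $(\theta_l)_{l>L}$. The theorem follows from (A.14), (A.12) and Markov's inequality. ∎

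### A.4 Auxiliary results

The first lemma adapts the hypercube construction of Audibert and Tsybakov (2007) to Besov classes and to a fixed design.

**Lemma A.1.** *Assume (2.2), and let $x_0$ be an interior Lebesgue point of $\mu_X$. For small $h=2^{-j}$, put $a=h^\beta$. There exist a function $v$, a set $I$ of $m\simeq a^\gamma h^{-d}$ indices at level $j$, a number $c_h\simeq ah^{d/2}$, and sets $S_l$ with $|S_l|\simeq h^d$, such that the following hold for $g_{I'}=c_h\sum_{l\in I'}\psi_l$, $I'\subseteq I$.*

1. *The $\psi_l$, $l\in I$, have disjoint supports inside a cube centred at $x_0$, of volume $\simeq a^\gamma$, on which $v=a$. Moreover, $c_h\psi_l\ge2a$ on $S_l$.*
2. *$H\circ(v-g_{I'})\in\mathcal F$ and $\|g_{I'}\|_{B^{\bar s}_1}\lesssim1$. Also $\|v\|_{B^t_1}\lesssim1$ for some fixed $t>\bar s$.*

*Proof.* Let $\kappa=d/\gamma$ and $\rho=a^{1/\kappa}$. Since $\gamma\beta<d$, we have $\rho/h\to\infty$. Take a smooth $\Psi\ge1$ on $\mathbb R^d$, equal to $1$ on $[-1,1]^d$ and to $|y|^\kappa$ for large $|y|$. Set $v(x)=a\Psi((x-x_0)/\rho)$, so that $v(x)\simeq\max\{\rho,|x-x_0|\}^\kappa$.

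A smooth dyadic partition of unity around $x_0$ gives $v=\sum_ur^\kappa_uf_u((\cdot-x_0)/r_u)$. Here the $r_u$ are the dyadic numbers between $c\rho$ and $C$, and the $f_u$ are bounded in $C^S$ and supported in a fixed ball. By scaling, the $u$-th term has $B^t_{q'}$-norm $O(r_u^{\kappa+d/q'-t})$ for $0<t<S$. Hence $\|v\|_{B^t_{q'}}\lesssim1$ if also $t<\kappa+d/q'$. The condition $\gamma\beta<d$ is equivalent both to $s<\kappa+d/q$ and to $\bar s<\kappa+d$. As $\bar s\le2s<S$, the required bounds on $v$ follow.

In $x_0+[-\rho,\rho]^d$, choose $m\simeq(\rho/h)^d$ disjointly supported basis functions $h^{-d/2}\psi(\cdot/h-k)$ generated by one mother wavelet $\psi$. The function $y\mapsto|\{\psi>y\}|$ is differentiable at almost every $y>0$. We can therefore fix $y_0\in(0,\max\psi/2)$ with $|\{|\psi-y_0|\le t\}|\lesssim t$ for $t\le y_0/2$. Put $c_h=ah^{d/2}/y_0$ and $S_l=\{c_h\psi_l>2a\}$. Then part 1 holds, and
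$$\|g_{I'}\|_{B^s_q}\lesssim a^{1+\gamma/q}h^{-s}=1,\qquad\|g_{I'}\|_{B^{\bar s}_1}\lesssim a^{1+\gamma}h^{-\bar s}=1.$$

It remains to check the margin condition for $w=v-g_{I'}$. If $t\le a/2$, the choice of $y_0$ and $\gamma\le1$ give $|\{|w|\le t\}|\lesssim mh^dt/a\lesssim t^\gamma$. If $t>a/2$, the set $\{|w|\le t\}$ lies in the union of the cube and $\{v\le t\}$, which has measure $O(t^\gamma)$. Finally, $|p_w-1/2|\simeq|w|$ because $w$ is bounded. ∎

**Lemma A.2.** *Assume Condition 2.1, and let $\|v\|_{B^t_1}\lesssim1$ for a fixed $t>\underline\alpha$. With probability at least $1-e^{-N_t}$,*
$$\log Z_v\ge-CN_t-C\sqrt{nN_t}\,\|w_0-v\|_2.$$

*Proof.* Let $\alpha\in[t-1/\log n,t]$, $N=N_\alpha$ and $v=\sum_lv_l\psi_l$. Shifting each Laplace density gives
$$\Pi_{\alpha,N}(|\theta_l-v_l|\le\tau_l\text{ for all }l)\ge e^{-\sum_l\lambda_l|v_l|}\prod_l(1-e^{-\lambda_l\tau_l})\ge e^{-CN_t}.$$
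Indeed, $\sum_l\lambda_l|v_l|=\frac12N\|v\|_{B^\alpha_1}$. The factors of the product are at least $\frac14(l/N)^{\alpha/d}$ for $l\le N$, and equal $1-(el/N)^{-8}$ for $l>N$.

By (A.1) and Condition 2.1, the ball $\mathcal B=\{\|w-v\|_\infty\le\epsilon\}$ has $\Pi_n(\mathcal B)\ge e^{-CN_t}$, where $\epsilon=C\varepsilon_t$ with $C\ge2$. Let $\bar e$ be the prior mean of $w-v$ given $\mathcal B$. Jensen's inequality and $H'\le1/4$ give
$$\log Z_v\ge\log\Pi_n(\mathcal B)+\sum_i(Y_i-p_v(X_i))\bar e(X_i)-n\epsilon^2/8.$$
The sum has mean at least $-Cn\epsilon\|w_0-v\|_2$. By Hoeffding's inequality, it falls more than $n\epsilon^2$ below its mean with probability at most $e^{-n\epsilon^2/2}\le e^{-N_t}$. ∎

Part (b) of the last lemma uses the square-root summability method of Walker et al. (2007).

**Lemma A.3.** *Let $\|v\|_\infty\le R'$, and write $\mathsf d(w)=\|p_w-p_v\|_2$. Let $\alpha_1$ range over a compact subset of $(d,\infty)$, and put $N=N_{\alpha_1}$, $\varepsilon=\varepsilon_{\alpha_1}$. The following hold uniformly in $\alpha_1$ and $v$, for any hyper-prior.*

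*(a) $E_0Z_v(A)\le\Pi_n(A)\exp(n\sup_A\Delta_1)$.*

*(b) If $r\ge C\varepsilon$ and $A\subseteq\{\alpha\ge\alpha_1,\ \mathsf d(w)>r\}$, then*
$$E_0Z_v(A)^{1/2}\le\exp\Big(CN-cnr^2+n\sup_{A^+}\Delta_{1/2}\Big),$$
*where $A^+$ is the sup-norm enlargement of $A$ by $C\varepsilon$.*

*(c) For every fixed $K$, $\Pi_n(\alpha\ge\alpha_1,\ \mathsf d(w)\le K\varepsilon,\ \|w\|_\infty>2R'+5)\le e^{-N}$.*

*(d) For every fixed $K$, there is $c_K>0$ with $\Pi_n(\alpha_1\le\alpha\le\alpha_1+1/\log n,\ \mathsf d(w)\le K\varepsilon)\le e^{-c_KN}$.*

*Proof.* Part (a) follows from Fubini's theorem and (A.3). For the other parts, let $\tau_l$ correspond to $(\alpha_1,N)$. Let $\underline\lambda_l$ be the infimum over $\alpha\ge\alpha_1$ of the rates (2.3) of $\Pi_{\alpha,N_\alpha}$. For $l>N$, this infimum is attained at $\alpha_1$.

(b) For finitely supported integer sequences $\mathbf k$, consider the boxes
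$$A_{\mathbf k}=\{\alpha\ge\alpha_1,\ (2k_l-1)\tau_l\le\theta_l<(2k_l+1)\tau_l\text{ for all }l\}.$$
By the Borel-Cantelli lemma, they cover $\{\alpha\ge\alpha_1\}$ up to a null set. By (A.1), their sup-norm diameters are $O(\varepsilon)$. Since $\Pi_n(A_{\mathbf k})\le\prod_le^{-\underline\lambda_l\tau_l|k_l|}$,
$$\sum_{\mathbf k}\Pi_n(A_{\mathbf k})^{1/2}\le\prod_l\Big(1+\frac2{e^{\underline\lambda_l\tau_l/2}-1}\Big).$$

For $l>N$, $e^{\underline\lambda_l\tau_l/2}=(el/N)^4$, so these factors contribute $e^{CN}$. For $l\le N$, each factor is at most $1+4\sqrt n/\underline\lambda_l$. If $\alpha\le2\alpha_1$, then $\sqrt n/\lambda_l\le2(N/l)^{2\alpha_1/d}$. If $\alpha>2\alpha_1$, then $\sqrt n/\lambda_l\le2$ for $l\ge N_{2\alpha_1}$, and $\sqrt n/\lambda_l\le2\sqrt n$ for every $l$. The logarithm of the whole product is therefore $O(N+N_{2\alpha_1}\log n)=O(N)$.

Let $A'=A\cap A_{\mathbf k}$ have positive prior mass. Since $\ell_w$ is affine in $p_w$, successive conditioning gives
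$$Z_v(A')=\Pi_n(A')\prod_{i=1}^n\frac{\ell_{w_i}}{\ell_v}(X_i,Y_i).$$
Here $p_{w_i}$ is the posterior mean of $p_w$ given $A'$ and the first $i-1$ observations. By monotonicity of $H$, $w_i$ is within $C\varepsilon$ of every element of $A'$ in sup-norm. So $w_i\in A^+$ and $\mathsf d(w_i)\ge r/2$.

The Hellinger affinity satisfies $E_v(\ell_w/\ell_v)^{1/2}\le1-c\,\mathsf d(w)^2$. Taking conditional expectations one observation at a time, and using (A.3), we get
$$E_0Z_v(A')^{1/2}\le\Pi_n(A')^{1/2}\exp\Big(-cnr^2+n\sup_{A^+}\Delta_{1/2}\Big).$$
Summing over $\mathbf k$ proves (b).

(c) Let $u=\sum_{l\le N}\theta_l\psi_l$. By (A.1), $\|w-u\|_\infty\le1$ if $|\theta_l|\le c\tau_l/\varepsilon$ for all $l>N$. For $\alpha\ge\alpha_1$, this fails with probability at most $CNe^{-c/\varepsilon}$. That is at most $e^{-N}$, because $1/\varepsilon=N^{\alpha_1/d}$.

Suppose that $\|w-u\|_\infty\le1$ and $\|w\|_\infty>2R'+5$. Expanding $u$ in scaling functions gives $\|\nabla u\|_\infty\lesssim N^{1/d}\|u\|_\infty$. Thus $|u|\ge R'+2$, and so $|w|\ge R'+1$, on a set of measure $\gtrsim1/N$. This forces $\mathsf d(w)^2\gtrsim1/N$, which exceeds $K^2\varepsilon^2$ since $N\le n^{1/3}$.

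(d) By (c), it suffices to bound the probability that $\|w-v\|_2\le CK\varepsilon$. Let $N'=\lceil\xi N\rceil$, with $\xi\in(0,1)$. For $\alpha$ in the stated interval, the joint density of $\theta_1,\dots,\theta_{N'}$ is at most $(C\sqrt n\,\xi^{\alpha_1/d-1/2})^{N'}$. A ball of radius $CK\varepsilon$ in $\mathbb R^{N'}$ has volume at most $(CK/\sqrt{n\xi})^{N'}$. The probability is therefore at most $(CK\xi^{\alpha_1/d-1})^{N'}$, which is at most $e^{-\xi N}$ when $\xi$ is small in terms of $K$. ∎
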